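# Growing the Neighbourhood: Exact Limits and Minimax Rates for Nearest Neighbour Gaussian Process Regression at Every Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

GP nearest neighbour (GPnn) regression predicts from the $m$ training points closest to the target. Allison, Stephenson, F and Pyzer-Knapp showed that, for fixed $m$, its MSE tends to $\sigma_\xi^2(1+m^{-1})+O(m^{-2})$ even under misspecification. Later work lets $m$ grow with the data size $n$, but proves no rate faster than $n^{-2/(2+d)}$.

We find the exact form of the MSE, calibration and NLL limits for growing $m$. For the RBF kernel the term $m^{-1}$ is the first step of a staircase: when $n^{4j/(4j+d)}\ll m\ll n^{(4j+4)/(4j+4+d)}$ it becomes $\binom{j+d/2}{j}^2m^{-1}$, and an explicit bias is added. These limits do not depend on the kernel parameters, which may be fitted to the same data.

We also show that GPnn with one fixed RBF kernel attains the rate $n^{-2\beta/(2\beta+s)}$ for every smoothness $\beta>0$ on regular inputs of any intrinsic dimension $s$. For $1<\beta<d/2$, dropping regularity of the inputs changes the worst-case rate to exactly $(\log n/n)^{2\beta/(2\beta+d)}$.

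## 1 Introduction

We begin by recalling GP regression and the result that this paper improves. Take $n$ training pairs $(x_i,y_i)\in\mathbb R^d\times\mathbb R$, a kernel $k$ and an assumed noise variance $\hat\sigma_\xi^2$. The predictive distribution at $x^*$ is Gaussian, with mean and variance

$$\mu^*=k_*^T(K+\hat\sigma_\xi^2I)^{-1}y,\qquad \sigma^{*2}=\hat\sigma_\xi^2+k(x^*,x^*)-k_*^T(K+\hat\sigma_\xi^2I)^{-1}k_*,\tag{1}$$

where $K_{ii'}=k(x_i,x_{i'})$ and $(k_*)_i=k(x_i,x^*)$. Evaluating (1) costs $O(n^3)$. GPnn evaluates it on the $m$ nearest neighbours of $x^*$ only.

Let $\sigma_\xi^2$ be the true noise variance. Theorem 1 of Allison et al. [1] states that, for fixed $m$ and $n\to\infty$, the mean squared error (MSE), calibration and negative log likelihood (NLL) of GPnn tend, up to $O(m^{-2})$, to

$$\sigma_\xi^2(1+m^{-1}),\qquad \frac{\sigma_\xi^2}{\hat\sigma_\xi^2},\qquad \frac12\Big\{\log\big(\hat\sigma_\xi^2(1+m^{-1})\big)+\frac{\sigma_\xi^2}{\hat\sigma_\xi^2}+\log2\pi\Big\}.\tag{2}$$

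To approach the noise floor $\sigma_\xi^2$, one must let $m$ grow. We determine what then replaces (2), and how quickly the floor can be approached.

## 2 Background and Paper Outline

Stephenson, Allison and Pyzer-Knapp [2] added rates of convergence to (2). The strongest results known to us are those of Allison, Maciazek and Stephenson [3]. They prove consistency, uniform convergence over compact hyperparameter sets, and the risk bound $n^{-2\min(p,q)/(2p+d)}$, where $p,q\le1$ are Hölder exponents of the kernel and the regression function. For smoothness above one they give experimental evidence that GPnn reaches Stone's minimax rate [4], but no proof.

The rates proved in [2, 3] are no better than those of a plain average of the neighbours. Our starting point is that GPnn does more than average. As $m$ grows, it behaves like local polynomial regression of higher and higher degree, with no change to its hyperparameters.

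**Key contributions:**

- Exact MSE, calibration and NLL expansions for growing $m$, and the precise threshold $m\asymp n^{4/(d+4)}$ at which (2) fails for smooth models (Section 5).
- Matching upper and lower risk bounds at every smoothness, which prove the higher-order rates suggested in [3] (Section 6).
- The sharp worst-case risk over input distributions when $2\beta<d$, including an unavoidable logarithm (Section 6).
- Validity of the expansions and upper bounds when the kernel is chosen from an infinite-dimensional class after seeing the training responses.

Sections 3 and 4 fix the setting. Full proofs are in the appendices.

## 3 Performance Measures

Let $X$ denote the training inputs and $y^*$ the response at $x^*$. Following [1], we write $f_n^{\rm MSE}$, $f_n^{\rm CAL}$ and $f_n^{\rm NLL}$ for the expectations, given $X$ and $x^*$, of

$$(y^*-\mu^*)^2,\qquad \frac{(y^*-\mu^*)^2}{\sigma^{*2}},\qquad \frac12\Big\{\log\sigma^{*2}+\frac{(y^*-\mu^*)^2}{\sigma^{*2}}+\log 2\pi\Big\}.$$

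The *risk* is $\mathbb E f_n^{\rm MSE}-\sigma_\xi^2$, where the expectation is over $X$ and an independent test point with the same distribution as the training inputs.

## 4 Prediction Method and Sources of Misspecification

### 4.1 GP Nearest Neighbour Prediction

From now on, $\mu^*$ and $\sigma^{*2}$ are given by (1) applied to the $m$ Euclidean nearest neighbours of $x^*$. Ties may be broken by any rule that depends only on the inputs. We abbreviate $\hat\sigma_\xi^2$ to $\lambda$ and call the pair $(k,\lambda)$ a *model*.

### 4.2 Permitted Misspecification

A map $F$ from $\mathbb R^d$ to a Hilbert space is **$\beta$-smooth with constant $L$** if its partial derivatives of order at most $q=\lceil\beta\rceil-1$ have norm at most $L$, and those of order $q$ are $(\beta-q)$-Hölder with constant $L$. Its Taylor remainder of degree $q$ about $x_0$ is then $O(|x-x_0|^\beta)$, and it is also $\beta'$-smooth for every $\beta'<\beta$.

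Write $k\preceq k'$ if $k'-k$ is positive semidefinite. We assume the following throughout.

**(A1)** The inputs are i.i.d. with law $P$, and $y=f(x)+\xi$. The noise variables are i.i.d. with mean zero and variance $\sigma_\xi^2>0$. The inputs, the noise and the field $f$ are independent.

**(A2)** As a map into the square-integrable random variables, $x\mapsto f(x)$ is $\beta$-smooth with constant $L$.

**(A3)** The model belongs to
$$\Theta=\{(k,\lambda):\ k_-\preceq k\preceq k_+,\ \lambda_-\le\lambda\le\lambda_+\},\qquad 0<\lambda_-\le\lambda_+<\infty .$$
The kernel $k_-$ is stationary, with spectral density bounded away from zero near the origin. The kernel $k_+$ has a $\nu$-smooth feature map $\phi_+$, so that $k_+(x,x')=\langle\phi_+(x),\phi_+(x')\rangle$.

Assumption (A2) covers deterministic Hölder functions, and weakly stationary fields with Matérn covariance of non-integer order $\beta$. Nothing needs to be Gaussian.

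In (A3), the RBF and rational quadratic kernels allow every $\nu$. A Matérn kernel allows every $\nu$ below its order, and the order itself if that is not an integer. For these kernels, any compact box of positive hyperparameters $(\hat l,\hat\sigma_f^2,\hat\sigma_\xi^2)$ lies in some $\Theta$. Indeed, the spectral density is $\hat\sigma_f^2\hat l^dS(\hat l\omega)$ with $S$ radially decreasing, so it lies between fixed multiples of $S(l_{\max}\omega)$ and $S(l_{\min}\omega)$.

A model is **data-dependent** if it is any measurable function of the training inputs and responses with values in $\Theta$. The estimation and recalibration procedure of [1] is an example, once its output is clipped to a box.

## 5 GPnn Limits and Robustness for Growing Neighbourhoods

**Assumptions:** In addition to (A1–3), $P$ has a density $p$, and $x^*$ is a Lebesgue point of $p$ with $p(x^*)>0$. This holds for $P$-almost every $x^*$.

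**Result:** Let $B$ be the unit ball and $U$ the uniform distribution on it. The typical radius of the neighbourhood is

$$h=\Big(\frac{m}{n\,p(x^*)\,|B|}\Big)^{1/d}.$$

For $j\ge0$, let $W_j$ be the unique polynomial of degree at most $2j+1$ such that $\int W_jQ\,dU=Q(0)$ for all polynomials $Q$ of degree at most $2j+1$. Put

$$\kappa_j=\binom{j+d/2}{j}^2,\qquad b_n=\mathbb E\Big(f(x^*)-\int W_j(u)f(x^*+hu)\,dU(u)\Big)^2,\qquad \Delta_n=\frac1m+h^{2\beta}.$$

**Theorem 1 (GPnn limits for growing $m$).** *Fix an integer $j\ge0$ and let $\gamma=\min(\nu,2j+2)$. Suppose that $mh^{4j}\to\infty$ and $mh^{2\gamma}\to0$, that is,*
$$n^{4j/(4j+d)}\ll m\ll n^{2\gamma/(2\gamma+d)}.$$
*Then $b_n=O(\Delta_n)$ and, uniformly over data-dependent models,*

*(i)* $\ f_n^{\rm MSE}=\sigma_\xi^2(1+\kappa_jm^{-1})+b_n+o(\Delta_n)$.

*If $\hat\sigma_\xi^2$ is non-random, while the kernel may still be data-dependent, then also*

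*(ii)* $\ f_n^{\rm CAL}=(\sigma_\xi^2+b_n)/\hat\sigma_\xi^2+o(\Delta_n)$,

*(iii)* $\ f_n^{\rm NLL}=\frac12\big\{\log\big(\hat\sigma_\xi^2(1+\kappa_jm^{-1})\big)+(\sigma_\xi^2+b_n)/\hat\sigma_\xi^2+\log2\pi\big\}+o(\Delta_n)$.

*The expansions hold almost surely if $m/\log n\to\infty$, and in probability otherwise.*

*Proof sketch.* The GPnn weights minimise a quadratic form whose minimum is the latent predictive variance. Local polynomial weights give an upper bound on that minimum. Conversely, any weights that do as well must nearly reproduce polynomials of degree $2j$. The two weight vectors therefore merge, and a pathwise inequality transfers this to the predictions. See Appendix A.2. ∎

The transitions between steps can also be computed.

**Proposition 2 (Transition windows).** *Fix a model. Let $j\ge1$, $2j<\min(\beta,\nu)$ and $mh^{4j}\to\tau\in(0,\infty)$. Then $m(f_n^{\rm MSE}-\sigma_\xi^2)$ converges almost surely. Its limit is given by (9) and is strictly greater than $\sigma_\xi^2\kappa_{j-1}$.*

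**Interpretation:** Since $\kappa_0=1$, the first step extends (2) to growing $m$ and supplies its leading correction $b_n$. Later steps have a larger variance constant and cancel more of the bias. For $d=2$ the constants are $1,4,9,16,\dots$, with transitions at $m\asymp n^{2/3},n^{4/5},n^{6/7},\dots$. The robustness found in [1] persists on every step, because neither $\kappa_j$ nor $b_n$ involves the model.

Suppose that $f$ and the feature map of a fixed kernel are smooth of all orders, and that $\log n\ll m\le n^{1-\varepsilon}$ for some $\varepsilon>0$. Every subsequence then has a further subsequence covered by Theorem 1 or Proposition 2. Hence

$$f_n^{\rm MSE}=\sigma_\xi^2(1+m^{-1})+o(m^{-1})\quad\text{if and only if}\quad m=o\big(n^{4/(d+4)}\big).$$

**Remark.** Let $f$ be a centred field with Matérn covariance of non-integer order $\beta<\nu$, with spectral density asymptotic to $c_f|\omega|^{-2\beta-d}$. The choice $m\asymp n^{2\beta/(2\beta+d)}$ lies on step $j=\lfloor\beta/2\rfloor$. The spectral representation and dominated convergence give
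$$b_n\sim c_fh^{2\beta}\int\Big|1-\int W_j(u)e^{i\omega\cdot u}dU(u)\Big|^2|\omega|^{-2\beta-d}\,d\omega .$$
Theorem 1 thus gives the exact constant in front of $n^{-2\beta/(2\beta+d)}$ when, for example, an RBF kernel is used on Matérn data.

## 6 Sharp Rates of Convergence

**Assumptions:** We assume (A1–3), and $P$ need not have a density. Call $P$ **$s$-regular** if its support has diameter $D\in(0,\infty)$ and $c_1t^s\le P(B(x,t))\le c_2t^s$ for all $x$ in the support and all $0<t\le D$. Examples include densities bounded above and below on a cube or on a compact $s$-dimensional submanifold.

**Result:** Let $\mathcal R(P)$ be the supremum of the risk over all $f$ satisfying (A2). The constants below do not depend on $n$, $m$ or the choice of model in $\Theta$.

**Theorem 3 (GPnn rates).** *In each part, the upper bound holds for every data-dependent model and the lower bound for every fixed model.*

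*(a) If $P$ is $s$-regular and $1\le m\le n^{2\nu/(2\nu+s)}$, then*
$$\mathcal R(P)\asymp\frac1m+\Big(\frac mn\Big)^{2\beta/s}.$$

*(b) Let (A3) hold for every $\nu$, let $\varepsilon\in(0,1)$, and suppose $2\beta<d$. Let $\mathcal P=\{P:\int|x|^a\,dP\le A\}$, where $A\ge1$ and $a$ is large enough in terms of $d,\beta,\varepsilon$. Then, for $1\le m\le n^{1-\varepsilon}$,*
$$\sup_{P\in\mathcal P}\mathcal R(P)\asymp\frac{\log\big(e+m(m/n)^{2/d}\big)}{m}+\Big(\frac mn\Big)^{2\beta/d}.$$

*(c) If instead $2\beta\ge d$, then (b) holds with its last term replaced by $n^{\varepsilon}m/n$ in the upper bound and by $n^{-\varepsilon}m/n$ in the lower bound.*

*The lower bounds need only deterministic $f$ and, in (b) and (c), distributions on the unit ball.*

*Proof sketch.* For any configuration of neighbours, the true squared error is at most a constant times the model's latent variance multiplied by $1+mr^{2\beta}$, where $r$ is the neighbourhood radius. Within a small cell, the latent variances sum to at most a constant times an effective dimension. Counting cells at each scale gives the upper bounds. The logarithm is forced by clusters with satellites at geometrically spaced distances. See Appendix B. ∎

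**Interpretation:** For $\beta\le\nu$, taking $m=\lfloor n^{2\beta/(2\beta+s)}\rfloor$ in (a) gives risk of order $n^{-2\beta/(2\beta+s)}$. For $s=d$ this is Stone's minimax rate. With the RBF kernel it holds for every $\beta$, with no rescaling of the lengthscale and no logarithmic loss. By contrast, the posterior of an exact GP with a fixed RBF kernel can contract only logarithmically on finitely smooth functions [5].

Optimising (b) over $m$ gives $n^{-2\beta/(2\beta+d)}$ when $\beta\le1$ and $(\log n/n)^{2\beta/(2\beta+d)}$ when $\beta>1$. Part (c) shows that irregular inputs cost a power of $n$ once $2\beta>d$.

**Remark (choosing $m$).** Let $f$ be deterministic and $|y|\le M$. Clip the predictions to $[-M,M]$ and choose $m\le n$ by squared error on a held-out set of size $n'\asymp n$. By [6, Theorem 7.1], the resulting risk is at most twice that of the best candidate plus $CM^2(1+\log n)/n'$. With the RBF kernel, this attains $n^{-2\beta/(2\beta+s)}$ on $s$-regular inputs without knowledge of $\beta$ or $s$.

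## 7 Discussion

**Related work:** The closest results are [1–3], described in Section 2. Polynomial behaviour of kernel methods on a fixed design, as the lengthscale diverges, is known as the flat limit. It was found for interpolation by Driscoll and Fornberg [7] and developed for GP regression by Barthelmé et al. [8]. Theorem 1 is a large-sample counterpart, in which the hyperparameters stay bounded and the degree is set by $m$ and $n$. The $W_j$ are the equivalent kernels of local polynomial regression [9].

Nearly optimal rates for localised Gaussian-kernel methods are known when the lengthscale is rescaled with $n$. See Meister and Steinwart [10], and Kassi, Stankewitz and Szabo [11]. Adaptation of plain nearest neighbour regression to intrinsic dimension is shown in [12].

Three proof ideas are borrowed. Bounding a kriging variance through polynomial reproduction is standard in scattered data approximation [13]. Averaging leverages by exchangeability appears in [14]. Covering arguments for neighbour distances, including under moment conditions, appear in [6, 15].

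**Limitations and Future Research:** Our hypotheses do not contain those of [1, 3]. Their fixed-$m$ limits need no density or quantitative smoothness, and [3] also gives rates for rough kernels under moment conditions. Theorem 3(c) is sharp only up to arbitrarily small powers of $n$, and we do not treat $m=n^{1-o(1)}$. The higher steps need large neighbourhoods, so it would be useful to know whether the polynomial structure can reduce the $O(m^3)$ cost of a prediction.

## Appendix A. Theoretical GPnn Results

### A.1 Preliminary results

The positive constants $c,C$ may change from line to line. They never depend on $n$, $m$ or the model in $\Theta$.

Label the neighbours $x_1,\dots,x_m$, with responses $y_N$. Put $r=\max_i|x_i-x^*|$ and $\bar r=\min(r,1)$. For a finitely supported signed measure $\ell$, write $\ell(F)=\int F\,d\ell$ and $\|\ell\|_k^2=\iint k\,d\ell\,d\ell$. For $z\in\mathbb R^m$, put $\ell_z=\delta_{x^*}-\sum_iz_i\delta_{x_i}$.

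The weights $w=(K+\lambda I)^{-1}k_*$ give $\mu^*=w\cdot y_N$ and $\sigma^{*2}=\lambda+v$, where the latent variance $v$ satisfies

$$v=\|\ell_w\|_k^2+\lambda|w|^2=\min_z\big\{\|\ell_z\|_k^2+\lambda|z|^2\big\}.\tag{3}$$

By (3), removing points cannot decrease $v$. Also $v\le v_+\le C$, where $v_+$ is the latent variance of the model $(k_+,\lambda_+)$.

**Lemma 4 (Local monomials).** *Fix an integer $q\ge0$. There are real functions $g_\alpha$, $|\alpha|\le q$, such that for all $x$, all $\ell$ and all $k\succeq k_-$,*
$$|g_\alpha(x)|\le C,\qquad |g_\alpha(x)-(x-x^*)^\alpha|\le C|x-x^*|^{q+1},\qquad |\ell(g_\alpha)|\le C\|\ell\|_k .$$
*The constant does not depend on $x^*$.*

*Proof.* By stationarity of $k_-$ we may take $x^*=0$. Let the spectral density $S$ of $k_-$ be bounded below on a ball $B_0$ about the origin. Choose a real function $\chi$ with $\chi(0)=1$ and Fourier transform in $C_c^\infty(B_0)$. Let $g_\alpha$ be $\chi$ times the degree-$q$ Taylor polynomial of $x^\alpha/\chi(x)$ at $0$.

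This is a Schwartz function with the required expansion at $0$. Multiplication by a polynomial preserves the Fourier support, so $g_\alpha(x)=\int e^{i\omega\cdot x}\tilde g_\alpha(\omega)\,d\omega$ with $\tilde g_\alpha\in C_c^\infty(B_0)$. Cauchy–Schwarz gives
$$|\ell(g_\alpha)|^2\le\int_{B_0}\frac{|\tilde g_\alpha|^2}{S}\,d\omega\ \int\big|\ell(e^{i\omega\cdot x})\big|^2S\,d\omega=C\|\ell\|_{k_-}^2\le C\|\ell\|_k^2.\qquad∎$$

**Lemma 5 (Trace bound).** *Take $M$ points within distance $\delta$ of a point $x_0$, and let $K_+$ be their Gram matrix under $k_+$. Let $\Pi$ be the orthogonal projection of $\mathbb R^M$ onto the vectors of values of polynomials of degree at most $q$. If $0<\gamma\le\min(\nu,q+1)$, then*
$$\operatorname{tr}\big((I-\Pi)K_+(I-\Pi)\big)\le CM\min(\delta,1)^{2\gamma}.$$

*Proof.* Let $T$ be the Taylor polynomial of $\phi_+$ at $x_0$ of degree $\lceil\gamma\rceil-1\le q$. In an orthonormal basis of the feature space, every coordinate of $T$ is a polynomial, so its vector of values is annihilated by $I-\Pi$. Summing over coordinates bounds the trace by $\sum_i\|\phi_+(x_i)-T(x_i)\|^2\le CM\delta^{2\gamma}$. The trace is also at most $\operatorname{tr}K_+\le CM$. ∎

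**Lemma 6 (Robustness inequality).** *Let $\beta\le\nu$, fix an integer $q\ge\lceil\beta\rceil-1$, and let $\Pi$ be the projection of Lemma 5 for the neighbours. There is a random variable $Z$, the same for all models, with*
$$\mathbb E[Z^2\mid X,x^*]\le C(1+m\bar r^{2\beta}),$$
*such that for every model in $\Theta$ and every $z$ in the range of $\Pi$,*
$$|f(x^*)-\mu^*|\le C\sqrt v\,Z,\tag{4}$$
$$|\mu^*-z\cdot y_N|\le C\big(\|\ell_w\|_k+\|\ell_z\|_k+|w-z|\big)Z.\tag{5}$$

*Proof.* Put $f_\alpha=\partial^\alpha f(x^*)/\alpha!$, $g=\sum_{|\alpha|<\beta}f_\alpha g_\alpha$ and $R=f-g$. By (A2) and Lemma 4,
$$R(x^*)=0,\qquad \mathbb E R(x)^2\le C\min(|x-x^*|,1)^{2\beta}.$$
Let $R_N$ and $\xi$ be the vectors of values of $R$ and of the noise at the neighbours, and let $\xi^\perp=(I-\Pi)\xi$. Define
$$Z=\sum_{|\alpha|<\beta}|f_\alpha|+|R_N|+|\Pi\xi|+\big(\xi^{\perp T}K_+\xi^\perp\big)^{1/2}.$$
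The four terms have conditional second moments at most $C$, $Cm\bar r^{2\beta}$, $\sigma_\xi^2\operatorname{rank}\Pi\le C$ and $Cm\bar r^{2\beta}$. The last bound is Lemma 5 with $\gamma=\beta$.

For every $z\in\mathbb R^m$,
$$f(x^*)-z\cdot y_N=\ell_z(g)-z\cdot(R_N+\Pi\xi)-z\cdot\xi^\perp,\tag{6}$$
and $|\ell_z(g)|\le C\|\ell_z\|_kZ$ by Lemma 4. The identity $\lambda w=k_*-Kw$ gives
$$\lambda\,|w\cdot\xi^\perp|=\Big|\Big\langle\ell_w,\sum_i\xi_i^\perp\delta_{x_i}\Big\rangle_k\Big|\le\|\ell_w\|_k\big(\xi^{\perp T}K\xi^\perp\big)^{1/2}\le\|\ell_w\|_kZ.$$
Taking $z=w$ in (6) and using (3) proves (4). If $z$ is in the range of $\Pi$, then $z\cdot\xi^\perp=0$, and subtracting (6) for $w$ from (6) for $z$ proves (5). ∎

These inequalities hold pathwise and for all models at once, so they apply to data-dependent models.

### A.2 Limit proofs

**Lemma 7.** *$W_j$ has degree at most $2j$, and $\int W_j^2\,dU=W_j(0)=\kappa_j$.*

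*Proof.* By uniqueness, $W_j$ is invariant under orthogonal maps. It is therefore a polynomial of degree at most $j$ in $t=|u|^2$. Its defining property gives $\int W_j^2dU=W_j(0)$. By Cauchy–Schwarz, $1/W_j(0)$ is the minimum of $\int Q^2dU$ over polynomials $Q$ in $t$ of degree at most $j$ with $Q(0)=1$.

We use Müntz's distance formula [16, §4.2]. For distinct $a_0,\dots,a_j>-1/2$, the $L^2(0,1)$ distance from $t^{a_0}$ to the span of $t^{a_1},\dots,t^{a_j}$ is
$$\|t^{a_0}\|\prod_{i=1}^j\frac{|a_i-a_0|}{a_i+a_0+1}.$$
Under $U$, the density of $t$ is proportional to $t^{d/2-1}$. Taking $a_i=d/4-1/2+i$ gives $1/W_j(0)=\prod_{i=1}^j\big(i/(i+d/2)\big)^2=1/\kappa_j$. ∎

Put $u=(x-x^*)/h$ and $u_i=(x_i-x^*)/h$, and let $U_n=m^{-1}\sum_{i\le m}\delta_{u_i}$.

**Lemma 8.** *If $h\to0$ and $m/\log n\to\infty$, then almost surely $r/h\to1$ and $U_n\to U$ weakly. If $h\to0$ and $m\to\infty$, every subsequence has a further subsequence along which this holds.*

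*Proof.* Let $E$ be a bounded Borel set. Since $x^*$ is a Lebesgue point, the number of training inputs in $x^*+hE$ is binomial with mean $m(|E|/|B|+o(1))$. Divided by $m$, this count tends to $|E|/|B|$ in probability. If $m/\log n\to\infty$, the convergence is almost sure by Chernoff's bound and Borel–Cantelli.

Apply this to the countable family of centred balls of rational radius and intersections of $B$ with rational boxes, using a diagonal subsequence in the second case. The balls give $r/h\to1$, and show that the neighbours differ from the inputs in $x^*+hB$ by $o(m)$ points. The boxes then give $U_n\to U$. ∎

**Proof of Theorem 1.** The hypotheses imply $h\to0$ and $m\to\infty$. By Lemma 8 it suffices to work along a fixed input sequence with $r/h\to1$ and $U_n\to U$.

We may assume $\beta\le\gamma$. Otherwise replace $\beta$ by $\gamma$, which leaves $b_n$ unchanged and changes $\Delta_n$ by $o(1/m)$. Take $q=2j+1$ in Lemmas 4 and 6. All estimates below are uniform over $\Theta$.

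*Step 1: comparison weights.* Let $\psi(u)=(u^\alpha)_{|\alpha|\le q}$, $e_0=\psi(0)$ and $G_n=\int\psi\psi^TdU_n$. The matrices $G_n$ converge to a positive definite limit. Hence $W^{(n)}=\psi^TG_n^{-1}e_0$ converges to $W_j$, uniformly on bounded sets.

Put $z_i=W^{(n)}(u_i)/m$. Then $z$ is in the range of $\Pi$, the functional $\ell_z$ annihilates polynomials of degree at most $q$, and
$$m|z|^2=e_0^TG_n^{-1}e_0\to\kappa_j.$$
In particular $\sum|z_i|\le C$. Taylor expansion of $\phi_+$ gives $\|\ell_z\|_k\le\|\ell_z(\phi_+)\|\le Ch^\gamma=o(m^{-1/2})$. By (3),
$$mv\le\lambda\kappa_j+o(1).\tag{7}$$

*Step 2: the weights merge.* By (3) and (7), $\|\ell_w\|_k\le Cm^{-1/2}$ and $\sum|w_i|\le C$. For $|\alpha|\le2j$, Lemma 4 gives
$$|\ell_w(u^\alpha)|\le Ch^{-|\alpha|}\big(m^{-1/2}+h^{2j+2}\big)\to0,$$
because $mh^{4j}\to\infty$. Since $W_j$ has degree at most $2j$, it follows that $\sum_iw_iW_j(u_i)\to W_j(0)=\kappa_j$. Hence $m\,w\cdot z\to\kappa_j$. Using (7) again,
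$$m\|\ell_w\|_k^2+\lambda m|w-z|^2=mv-2\lambda m\,w\cdot z+\lambda m|z|^2\le o(1).$$
Thus $\|\ell_w\|_k$ and $|w-z|$ are $o(m^{-1/2})$. From (3) and (5) we obtain
$$\sigma^{*2}=\lambda(1+\kappa_j/m)+o(1/m),\qquad \mathbb E\big[(\mu^*-z\cdot y_N)^2\mid X\big]=o(\Delta_n).\tag{8}$$

*Step 3: the error of the comparison predictor.* As $z$ depends only on the inputs,
$$\mathbb E\big[(f(x^*)-z\cdot y_N)^2\mid X\big]=\sigma_\xi^2|z|^2+\|\ell_z(f)\|_{L^2}^2 .$$
Let $T$ be the Taylor polynomial of $f$ at $x^*$ of degree $\lceil\beta\rceil-1\le q$, and put $F_h(u)=h^{-\beta}(f-T)(x^*+hu)$. Polynomial reproduction gives
$$\|\ell_z(f)\|_{L^2}^2=h^{2\beta}\Big\|\int W^{(n)}F_h\,dU_n\Big\|_{L^2}^2,\qquad b_n=h^{2\beta}\Big\|\int W_jF_h\,dU\Big\|_{L^2}^2 .$$
By (A2), the maps $F_h$ are uniformly bounded and uniformly $\min(\beta,1)$-Hölder on $2B$. So are their inner products with unit vectors of $L^2$. Weak convergence is uniform over bounded equicontinuous families, so the two integrals differ by $o(1)$ in norm. Therefore $b_n=O(h^{2\beta})$, and the comparison predictor has mean squared error $\sigma_\xi^2\kappa_j/m+b_n+o(\Delta_n)$ for $f(x^*)$.

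*Step 4: conclusion.* By (8) and Cauchy–Schwarz, $\mu^*$ has the same expansion. The test noise is independent of $f$ and the training data, so it adds $\sigma_\xi^2$. This proves (i).

For non-random $\lambda$, dividing (i) by the uniform expansion of $\sigma^{*2}$ in (8) gives (ii). Adding the logarithmic terms gives (iii). ∎

**Proof of Proposition 2.** Work along an input sequence as in Lemma 8. Now let $\psi(u)=(u^\alpha)_{|\alpha|\le2j}$, with $e_0$ and $G_n$ defined accordingly, and let $G=\int\psi\psi^TdU$.

Since $k\preceq k_+$, the kernel $k$ has a feature map $\phi$ that is the image of $\phi_+$ under a linear contraction. Thus $\phi$ is $\nu$-smooth. Let $\Sigma$ and $\Sigma_f$ be the Gram matrices of the Taylor coefficients of $\phi$ and $f$ at $x^*$, up to order $2j$.

For weights $z$ with $m|z|^2=O(1)$, put $t_\alpha(z)=\sqrt m\,\ell_z((x-x^*)^\alpha)$. Because $\sqrt m\,h^{\min(\beta,\nu,2j+1)}\to0$, Taylor expansion and Lemma 4 give, with $t=t(z)$,
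$$\sqrt m\|\ell_z\|_k=(t^T\Sigma t)^{1/2}+o(1),\qquad \sqrt m\|\ell_z(f)\|_{L^2}=(t^T\Sigma_ft)^{1/2}+o(1),$$
$$|t|\le C\sqrt m\|\ell_z\|_k+o(1).$$

The least value of $m|z|^2$ subject to $t(z)=t$ is
$$V_n(t)=(e_0-D_nt)^TG_n^{-1}(e_0-D_nt),\qquad D_n=\operatorname{diag}\big(m^{-1/2}h^{-|\alpha|}\big).$$
We have $D_n\to D_\infty=\tau^{-1/2}\operatorname{diag}(\mathbf 1_{|\alpha|=2j})$. So $V_n$ converges locally uniformly to
$$V(t)=(e_0-D_\infty t)^TG^{-1}(e_0-D_\infty t).$$
Applying the three estimates to these least-norm weights shows that $|t|^2\le Ct^T\Sigma t$ for every $t$. Hence $\Phi(t)=t^T\Sigma t+\lambda V(t)$ has a unique minimiser $t^\circ$.

Using the least-norm weights for $t^\circ$ in (3) gives $mv\le\Phi(t^\circ)+o(1)$. Thus $m|w|^2$ and $t(w)$ are bounded, and
$$mv=\Phi(t(w))+\lambda\big\{m|w|^2-V_n(t(w))\big\}+o(1).$$
The term in braces is nonnegative, so $t(w)\to t^\circ$ and $m|w|^2\to V(t^\circ)$. Therefore
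$$m(f_n^{\rm MSE}-\sigma_\xi^2)\to t^{\circ T}\Sigma_ft^\circ+\sigma_\xi^2V(t^\circ).\tag{9}$$

Finally, $V(t)=\int W^2dU$ for $W=\psi^TG^{-1}(e_0-D_\infty t)$, and $\int WW_{j-1}\,dU=W_{j-1}(0)=\kappa_{j-1}$. Cauchy–Schwarz gives $V\ge\kappa_{j-1}$ everywhere. Equality at $t^\circ$ would force $\nabla V(t^\circ)=0$, hence $\Sigma t^\circ=0$ and $t^\circ=0$. But $V(0)=\kappa_j>\kappa_{j-1}$, so the inequality at $t^\circ$ is strict. ∎

## Appendix B. Rates of Convergence (Proof of Theorem 3)

### B.1 Upper bounds

We may assume $\beta\le\nu$. In (b) and (c) we are free to increase $\nu$. In (a), if $\beta>\nu$, we replace $\beta$ by $\nu$ and use $(m/n)^{2\nu/s}\le1/m$.

Regard the test point and the training inputs as $n+1$ i.i.d. points $x_0,\dots,x_n$. Let $r_i$ and $v_i$ be the values of $r$ and $v_+$ when $x_i$ is the test point and the others form the training set. If there are ties, take the largest possible $v_i$. By (4) and exchangeability,
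$$\mathcal R(P)\le\frac{C}{n+1}\,\mathbb E\sum_{i=0}^nv_i\big(1+m\bar r_i^{2\beta}\big).\tag{10}$$

**Lemma 9 (Variance sum).** *Suppose $r_i>\delta$ for all $i\in I$, and that the points $x_i$, $i\in I$, are covered by $N$ sets of diameter at most $\delta$. Then*
$$\sum_{i\in I}v_i\le C\big(N+|I|\delta^{2\nu}\big).$$

*Proof.* Split $I$ into at most $N$ groups of diameter at most $\delta$, and consider a group of size $M$. Since $r_i>\delta$, all its other members are neighbours of $x_i$. Hence $v_i\le v_i'$, where $v_i'\le C$ is the latent variance given only those members.

Let $K_+$ be the Gram matrix of the group and $H=K_+(K_++\lambda_+I)^{-1}$. The Schur complement formula gives $H_{ii}=v_i'/(\lambda_++v_i')$. So the sum of $v_i$ over the group is at most $C\operatorname{tr}H$.

Take $\Pi$ from Lemma 5 with $q=\lceil\nu\rceil-1$. As $H\preceq I$ and $H\preceq K_+/\lambda_+$,
$$\operatorname{tr}H\le\operatorname{rank}\Pi+\lambda_+^{-1}\operatorname{tr}\big((I-\Pi)K_+(I-\Pi)\big)\le C(1+M\delta^{2\nu}).$$
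Summing over the groups completes the proof. ∎

**Part (a).** Put $h=(m/n)^{1/s}$, so that $mh^{2\nu}\le1$. By regularity and Chernoff's bound, there are constants $c_0,C_0$ such that $c_0h<r_i\le C_0h$ except with probability $2e^{-cm}$. The exceptional indices contribute at most $Cme^{-cm}\le C/m$ to (10).

By regularity, the support is covered by $Ch^{-s}=Cn/m$ sets of diameter $c_0h$. Lemma 9 bounds the sum of the remaining $v_i$ by $Cn/m$, and their multipliers in (10) are at most $C(1+mh^{2\beta})$. This proves the upper bound. It also shows that
$$\mathbb Ev_+\le C/m.\tag{11}$$

**Part (b).** Put $h=(m/n)^{1/d}\le n^{-\varepsilon/d}$. For $\eta>0$ write $\zeta=4\eta d^2/\varepsilon$ and $d'=da/(d+a)$. Choose $\eta\le\varepsilon/(2d)$ small, and then $a$ and $\nu\ge1$ large, so that
$$d'-2\zeta>2\beta,\qquad \eta a\ge3,\qquad 2\nu\eta\ge1 .$$
Then $m\delta^{2\nu}\le1$ for all $\delta\le n^{-\eta}$, and in particular for $\delta\le h$.

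For $t\in\mathbb Z$, let $\delta_t=2^th$ and $I_t=\{i:\delta_t<r_i\le2\delta_t\}$. Partition $\mathbb R^d$ into a grid of cubes of diameter $\delta_t$, and let $N_t$ count the cubes that contain some $x_i$ with $i\in I_t$.

Each counted cube contains at most $m$ sample points and has at least $m$ within distance $2\delta_t$. Any point is within that distance of at most $C$ cubes. Hence
$$|I_t|\le mN_t,\qquad N_t\le Cn/m.\tag{12}$$

*Radii at most $h$.* If $r_i\le\min(h,m^{-1/2})$, using equal weights in (3) gives $v_i\le Cr_i^2+\lambda_+/m\le C/m$. These indices contribute at most $C(m^{-1}+h^{2\beta})$ to (10).

The other indices with $r_i\le h$ belong to sets $I_t$ with $t<0$ and $2\delta_t>m^{-1/2}$. There are at most $C\log(e+mh^2)$ such $t$. For each, Lemma 9 and (12) give $\sum_{I_t}v_i\le Cn/m$, a contribution of at most $C(m^{-1}+\delta_t^{2\beta})$. The total is at most
$$C\big\{m^{-1}\log(e+mh^2)+h^{2\beta}\big\}.$$

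*Radii greater than $h$.* Let $\mathcal G$ be the event that all $|x_i|\le n^\eta$. Its complement has probability at most $2An^{-2}$, and so contributes at most $Cmn^{-2}\le C/m$. On $\mathcal G$, the set $I_t$ is empty unless $\delta_t<2n^\eta$. Fix such a $t\ge0$.

For $\rho>0$, at most $C(1+\rho/\delta_t)^d$ cubes lie within distance $2\delta_t$ of $B(0,\rho)$. By the argument for (12), the other counted cubes number at most $Cm^{-1}\#\{i:|x_i|>\rho\}$. Taking $\rho=2^{td/(d+a)}$ and using Markov's inequality gives
$$\mathbb EN_t\le C\big(1+(n/m)2^{-td'}\big).$$

Subdivide each counted cube into $T^d$ equal cubes, where $T=\lceil\delta_tn^\eta\rceil$. These have diameter at most $n^{-\eta}$, so Lemma 9 and (12) give $\sum_{I_t}v_i\le CT^dN_t$.

If $T>1$, then $T\le3n^{2\eta}$ and $2^t>n^{-\eta}/h\ge n^{\varepsilon/(2d)}$. So in all cases $T^d\le C2^{\zeta t}$. Moreover $1=(n/m)2^{-td}\delta_t^d\le(n/m)2^{-td}T^d$. Combining these bounds,
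$$\mathbb E\Big[\mathbf 1_{\mathcal G}\sum_{i\in I_t}v_i\Big]\le C\,\frac nm\,2^{-t(d'-2\zeta)}.$$
The contribution to (10) is therefore at most
$$C\sum_{t\ge0}\big(m^{-1}+h^{2\beta}2^{2\beta t}\big)2^{-t(d'-2\zeta)}\le C(m^{-1}+h^{2\beta}).$$

**Part (c).** Apply (b) with smoothness $\beta'=d(1-\varepsilon)/2<\beta$, and use $(m/n)^{1-\varepsilon}\le n^\varepsilon m/n$. ∎

### B.2 Lower bounds

For a fixed model, $w$ depends only on the inputs. The risk at a deterministic $f$ is then $\mathbb E[\ell_w(f)^2+\sigma_\xi^2|w|^2]$. It suffices to prove each term of each lower bound separately.

**The term $1/m$.** For any function $g$, we have $g(x^*)=\ell_w(g)+\sum_iw_ig(x_i)$, the sum being over the neighbours. Cauchy–Schwarz gives
$$\ell_w(g)^2+|w|^2\ge\frac{g(x^*)^2}{1+\sum_{i\le m}g(x_i)^2}.\tag{13}$$
Taking $g=1$ and $f$ a nonzero constant shows that $\mathcal R(P)\ge c/m$ for every $P$.

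**The logarithm.** Let $h=(m/n)^{1/d}$, $J=\lfloor\log_{18}(mh^2)\rfloor$ and $M=\lfloor n/(16m)\rfloor$. We may assume $J,M\ge1$. Otherwise the logarithm is bounded (recall that $m\le n^{1-\varepsilon}$), and the previous bound suffices.

Choose $M$ centres in $B(0,1/2)$ at mutual distances at least $2\rho$, where $\rho=c_dh\le1/2$. Give each centre $z$ the satellites $z+t_ie_1$, where $t_i=3^{-i}\rho$ and $1\le i\le J$. Let $P$ put mass $1/(2M)$ on each centre and $1/(2MJ)$ on each satellite.

The test point is a satellite with probability $1/2$. Condition on $x^*=z+t_ie_1$, and put $g(x)=(x-z)\cdot e_1$. Each of the following events has probability at least $3/4$.

1. At least $m$ training inputs equal $z$. This follows from Chebyshev's inequality, since the mean count is at least $8m$. On this event, every neighbour is located at $z$ or at one of its satellites with index $i'\ge i$.
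2. The sum of $g^2$ over the training inputs at those locations is at most $72mt_i^2/J$. This follows from Markov's inequality, since its mean is at most $\frac{n}{2MJ}\cdot\frac98t_i^2\le18mt_i^2/J$.

We also have $t_i^2\ge c_d^2\,9^{-J}h^2\ge c_d^2\,2^J/m\ge c_d^2J/m$. So when both events occur, (13) gives $\ell_w(g)^2+|w|^2\ge cJ/m$.

Now $\ell_w(g)^2\le2\ell_w(1)^2+2\ell_w(x\cdot e_1)^2$. On the unit ball, fixed small multiples of $1$ and of $x\cdot e_1$ agree with functions satisfying (A2). Adding the risks at these two functions gives $\mathcal R(P)\ge cJ/m$, as required.

**The bias terms.** These follow from a bump construction.

**Lemma 10.** *Let $0<\delta\le1$, and let $n_\delta$ count the training inputs within distance $3\delta$ of $x^*$. Suppose that an event $\mathcal E$, determined by the inputs, satisfies $\mathbb E[|w|^2\mid\mathcal E]\;\mathbb E[n_\delta\mid\mathcal E]\le1/4$. Then $\mathcal R(P)\ge c\,\Pr(\mathcal E)\,\delta^{2\beta}$.*

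*Proof.* Take a smooth $\chi$ with $\mathbf 1_B\le\chi\le\mathbf 1_{2B}$. For $z\in(\delta/\sqrt d)\mathbb Z^d$, put $\chi_z(x)=\chi((x-z)/\delta)$. These functions have bounded overlap. So, for a small fixed $c$, the function $f=c\delta^\beta\sum_z\pm\chi_z$ satisfies (A2) for every choice of signs.

Averaging $\ell_w(f)^2$ over independent uniform signs gives $c^2\delta^{2\beta}\sum_z\ell_w(\chi_z)^2$. Some $z$ is within distance $\delta$ of $x^*$, and for it $\ell_w(\chi_z)\ge1-|w|\sqrt{n_\delta}$. By Cauchy–Schwarz, this lower bound has conditional mean at least $1/2$ given $\mathcal E$. Jensen's inequality completes the proof. ∎

For (a), let $\mathcal E$ be the sure event. By (3) and (11), $\mathbb E|w|^2\le C/m$. By regularity, $\mathbb En_\delta\le Cn\delta^s$. Lemma 10 with $\delta=c(m/n)^{1/s}$ gives the term $(m/n)^{2\beta/s}$.

For (b), apply this to the uniform distribution on $B$, with $\nu$ so large that $n^{1-\varepsilon}\le n^{2\nu/(2\nu+d)}$.

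For (c), let $P$ spread mass $\theta=m/(4n)$ uniformly on $B(0,1/4)$ and put the rest at $e_1$. Let $\mathcal E$ be the event that this ball contains $x^*$ and fewer than $m$ training inputs. Then $\Pr(\mathcal E)\ge3\theta/4$, and $r\ge3/4$ on $\mathcal E$.

Cover the ball by $Cm^{d/(2\nu)}$ sets of diameter $\frac12m^{-1/(2\nu)}$. Lemma 9 and exchangeability give
$$\mathbb E[v_+\mathbf 1_{\mathcal E}]\le C\big(m^{d/(2\nu)}/n+\theta/m\big),\qquad\text{so}\qquad\mathbb E[|w|^2\mid\mathcal E]\le Cm^{d/(2\nu)-1}.$$
Also $\mathbb E[n_\delta\mid\mathcal E]\le Cm\delta^d$ for $\delta<1/4$. Lemma 10 therefore applies with $\delta=cm^{-1/(2\nu)}$, and gives $\mathcal R(P)\ge c\,(m/n)\,m^{-\beta/\nu}$. Taking $\nu\ge\beta/\varepsilon$ completes the proof of Theorem 3. ∎
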